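# A Simplicial Duality-Bounds Algorithm with Optimal Convergence Exponent for Linear Multiplicative and Convex–Concave Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $F(x,d(x))$ over a compact convex set, where $d$ is an affine map into $\mathbb R^p$ and $F$ is convex in $x$. In its second argument $F$ is Lipschitz and is concave up to a quadratic term. Linear multiplicative programming (LMP) is the bilinear case. Decomposition in the space of $d(x)$ leads to $O(\varepsilon^{-p})$ subproblems for accuracy $\varepsilon$. We give a simplicial branch and bound algorithm that also branches in dimension $p$ but needs only $O(\varepsilon^{-p/2}\log(1/\varepsilon))$ convex subproblems. When $p\ge2$ and $F$ is concave and positively homogeneous in its second argument, as in the LMP, a radial variant needs $O(\varepsilon^{-(p-1)/2}\sqrt{1+v_+/\varepsilon}\,\log(1/\varepsilon))$ subproblems, where $v_+$ is the positive part of the optimal value. For fixed $p$, both counts are optimal up to the logarithm among deterministic methods that access the feasible set by convex minimization.

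## 1. Introduction

### 1.1. Problem and Applications

We consider the problem

$$
\text{(P)}\qquad v=\min\ h(x)=F(x,d(x)),\qquad \text{s.t. } x\in X, \tag{1}
$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and $d:\mathbb R^n\to\mathbb R^p$ is affine. The set $d(X)$ lies in a given compact convex set $Y$, which lies in a Euclidean ball of radius $D$. The function $F$ is continuous on $X\times Y$ and satisfies the following conditions with known constants $M,L\ge0$.

**(A1)** For each $y\in Y$, the function $F(\cdot,y)$ is convex.

**(A2)** For each $x\in X$, the function $F(x,\cdot)$ is $M$-Lipschitz, and $F(x,\cdot)-L\|\cdot\|^2$ is concave.

We put $H=MD+2LD^2$ and assume $H>0$. A point $x\in X$ is *$\varepsilon$-optimal* if $h(x)\le v+\varepsilon$. One of our results uses a further condition.

**(A3)** We have $L=0$ and $Y=\{y\in\Gamma:\|y\|\le D\}$ for a closed convex cone $\Gamma$. Each $F(x,\cdot)$ is concave, $M$-Lipschitz and positively homogeneous of degree one on $\Gamma$.

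The linear multiplicative program

$$
\text{(LMP)}\qquad \min\ \sum_{i=1}^p (c_i^Tx+c_{i0})(d_i^Tx+d_{i0}),\qquad \text{s.t. } x\in X, \tag{2}
$$

with $X$ a polytope, is the case $F(x,y)=\sum_i(c_i^Tx+c_{i0})y_i$. It satisfies (A1)–(A3) with $\Gamma=\mathbb R^p$, whatever the signs of the factors. It is NP-hard already for one product [1].

Conditions (A1) and (A2) also cover the following problems.

- Minimization over a compact convex set of a Lipschitz convex–concave function with $p$ concave variables [2]. Differentiability is not required.
- Objectives $\sum_i f_i(x)g_i(d(x))$ with any number of terms and $g_i$ of class $C^2$. In each term, either $f_i$ is affine, or $f_i$ is continuous and convex and $g_i\ge0$. Expected convex costs whose probabilities depend smoothly on $p$ decision variables have this form.
- Sums of $q$ products of $k\ge2$ affine functions of arbitrary signs. Here $d$ collects all factors but one from each product, so $p=q(k-1)$.

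We measure work by the number of *Lagrangian subproblems*

$$
\min_{x\in X}\ F(x,\eta)+\mu^Td(x),\qquad \eta\in Y,\ \mu\in\mathbb R^p. \tag{3}
$$

These are convex programs. They are linear programs when $X$ is a polytope and $F(\cdot,\eta)$ is affine, in particular for the LMP. Our algorithms access $X$ only through (3). We do not estimate the bit complexity of their other computations.

### 1.2. Purpose and Content

Following Benson's method for sums of ratios [3], Zhou and Cao [4] solve the LMP by partitioning the space of $y=d(x)$ into simplices and computing Lagrangian duality bounds. Their main result [4, Theorem 9] asserts that, when the second factors are positive, the feasible points generated along a nested sequence of simplices accumulate only at global minimizers. It gives no rate. It also needs a further hypothesis, such as nonnegativity of the first factors (Example 13).

Related methods fall into two groups. The first consists of decomposition methods for convex–concave programs [2, 5] and duality-bound methods for partly convex programs [6–8]. They partition the space of $y$. Under (A1) and (A2), separating $y$ from $d(x)$ inside a cell costs at most $M$ times the diameter of the cell, which leads to $O(\varepsilon^{-p})$ subproblems. Kannan and Barton [9] study the convergence order of such reduced-space bounds and obtain second order under a separability condition.

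The second group treats a convex function plus a concave function of a few linear forms. Vavasis [10] obtained the accuracy exponent $k/2$ for quadratic programs with $k$ negative eigenvalues. Del Pia [11] gave an approximation algorithm for this class in the Turing model. The exponent $p/2$ is therefore known for the LMP. This approach does not extend to (P), because the number of linear forms it needs is unbounded even for $p=1$ (Example 14). We know of no earlier exponent below $p$ for the class (P), or for general convex–concave programs.

We prove the following, where $C$ denotes an absolute constant, $0<\varepsilon\le H$, and $v_+=\max(v,0)$.

1. Under (A1) and (A2), a simplicial algorithm in dimension $p$ converges in the sense of [4]. It finds an $\varepsilon$-optimal point with at most
$$
(CH/\varepsilon)^{p/2}\ln(2H/\varepsilon) \tag{4}
$$
subproblems (Theorem 7). This halves the exponent of the first group.

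2. If also (A3) holds and $p\ge2$, a radial variant needs at most
$$
(CH/\varepsilon)^{(p-1)/2}\sqrt{1+v_+/\varepsilon}\,\ln(2H/\varepsilon) \tag{5}
$$
subproblems (Theorem 10). For an LMP with $v\le0$, this lowers the exponent from $p/2$ to $(p-1)/2$.

3. For fixed $p\ge2$, both bounds are sharp up to the logarithm, already for the LMP. This holds for deterministic algorithms that may minimize arbitrary convex functions over $X$ but have no other access to it (Theorem 12).

The main step is to branch on $d(x)$ minus a scaled supergradient with respect to $y$, instead of on $d(x)$. Its ingredients are classical. The parametrization is Minty's [12], and the underlying envelope is the proximal hull; see [13] and [14, Chapter 1]. A similar sampling gives the square root in Dudley's approximation of convex bodies [15]. Our observation is that this envelope, applied to the second argument of $F$ alone, gives majorants of $h$ that are convex in all of $x$. For a single product, the convexity of the case of opposite signs is also classical [16]. Theorem 10 extends that saving of one dimension.

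Section 2 derives the equivalent problem and the duality bound. Section 3 states the algorithm. Section 4 proves the convergence results and lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Translate the space of $y$ so that the ball containing $Y$ is centered at the origin. Under (A3) no translation is needed. Then divide $y$ by $D$, and divide $F$ and $\varepsilon$ by $H$. The form of (3) is unchanged. We keep the letter $L$ for the rescaled constant and use this normalization in the algorithms and their analysis. Thus $H=1$, $L\le1/2$, the set $Y$ lies in the unit ball, and

$$
G(x,y)=F(x,y)-L\|y\|^2
$$

is convex in $x$, and concave and $1$-Lipschitz in $y$.

### 2.1. Initial Simplices

**Proposition 1.** *For each $x\in X$ there is a vector $g(x)$ with $\|g(x)\|\le1$ such that*

$$
G(x,\eta)\le G(x,d(x))+g(x)^T(\eta-d(x))\qquad\text{for all }\eta\in Y. \tag{6}
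$$

*Under (A3), it can be chosen so that (6) holds for all $\eta\in\Gamma$.*

*Proof.* The function $y\mapsto\sup_{\eta\in Y}[G(x,\eta)-\|y-\eta\|]$ is concave and $1$-Lipschitz on $\mathbb R^p$, and it agrees with $G(x,\cdot)$ on $Y$. Take any of its supergradients at $d(x)$. Under (A3), use $\Gamma$ in place of $Y$. □

Fix such a choice and put

$$
z(x)=d(x)-g(x).
$$

Then $z(x)$ lies in the ball $B=\{z:\|z\|\le2\}$. The search starts from the $p!$ simplices into which the hyperplanes $z_i=z_j$ divide the cube $[-2,2]^p$. Together they cover $B$. The map $z(\cdot)$ is used only in the analysis and need not be continuous.

### 2.2. Equivalent Problem

For $x\in X$ and $z\in\mathbb R^p$, define

$$
U(x,z)=\max_{\eta\in Y}\Big[G(x,\eta)-\tfrac12\|\eta-z\|^2\Big]+\tfrac12\|d(x)-z\|^2+L\|d(x)\|^2, \tag{7}
$$

and let $\varphi(z)=\min_{x\in X}U(x,z)$.

**Theorem 2.** *For every $z$, the function $U(\cdot,z)$ is convex, and*

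$$
h(x)\le U(x,z)\le h(x)+\tfrac12\|z-z(x)\|^2\qquad\text{for all }x\in X. \tag{8}
$$

*Consequently $v=\min_{z\in B}\varphi(z)$.*

*Proof.* The first term of (7) is a maximum of convex functions of $x$. The other two are convex because $d$ is affine. The choice $\eta=d(x)$ gives the left inequality in (8).

Write $d=d(x)$ and $g=g(x)$. By (6),

$$
\begin{aligned}
U(x,z)&\le h(x)+\max_{\eta\in\mathbb R^p}\Big[g^T(\eta-d)-\tfrac12\|\eta-z\|^2\Big]+\tfrac12\|d-z\|^2\\
&=h(x)+g^T(z-d)+\tfrac12\|g\|^2+\tfrac12\|z-d\|^2\\
&=h(x)+\tfrac12\|z-d+g\|^2.
\end{aligned}
$$

This is the right inequality. Hence $\varphi\ge v$ everywhere, with equality at $z(x^*)\in B$ for any global minimizer $x^*$. □

**Remark 3.** Under (A3), the same proof gives (8), with the same $z(x)$, if $Y$ in (7) is replaced by any compact convex set $Y'$ with $Y\subseteq Y'\subseteq\Gamma$.

### 2.3. Duality Bound

For $\eta,\xi\in Y$, put

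$$
\Phi_z(x;\eta,\xi)=G(x,\eta)-\tfrac12\|\eta\|^2+z^T(\eta-d(x))+(1+2L)\Big(\xi^Td(x)-\tfrac12\|\xi\|^2\Big). \tag{9}
$$

This function is convex in $x$ and concave in $(\eta,\xi)$. The maximum over $\xi$ is attained at $d(x)$, so

$$
U(x,z)=\max_{\eta,\xi\in Y}\Phi_z(x;\eta,\xi).
$$

For fixed $(\eta,\xi)$, minimizing (9) over $X$ is one subproblem (3). By weak duality its value is a lower bound for $\varphi(z)$.

We choose the multipliers by the center of gravity method [17]. Recovery of a primal point from such a method is standard [18]. We prove the form that we need.

**Lemma 4.** *Let $W$ and $Z$ be nonempty compact convex sets with $\dim Z\le k$. Let $\Phi$ be continuous on $W\times Z$, convex in $w$ and concave in $\zeta$. Suppose that $|\Phi(w,\zeta)-\Phi(w,\zeta')|\le V$ for all $w,\zeta,\zeta'$, and let $0<\delta\le V$. Then at most $1+3k\ln(V/\delta)$ minimizations of functions $\Phi(\cdot,\zeta)$ over $W$ yield a number $\ell$ and a point $\bar w\in W$ with*

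$$
\ell\le\min_w\max_\zeta\Phi(w,\zeta)\le\max_\zeta\Phi(\bar w,\zeta)\le\ell+\delta.
$$

*Proof.* Work in the affine hull of $Z$, and put $Z_1=Z$. Let $\zeta_i$ be the centroid of $Z_i$, let $w_i$ minimize $\Phi(\cdot,\zeta_i)$, and let $s_i$ be a supergradient of $\Phi(w_i,\cdot)$ at $\zeta_i$. If $s_i=0$, then $(w_i,\zeta_i)$ is a saddle point and we are done. Otherwise put

$$
Z_{i+1}=\{\zeta\in Z_i:s_i^T(\zeta-\zeta_i)\ge0\}.
$$

Perform $N=1+\lfloor3k\ln(V/\delta)\rfloor$ steps. Set

$$
\ell=\max_i\Phi(w_i,\zeta_i),\qquad m(\zeta)=\min_i\Phi(w_i,\zeta).
$$

Weak duality shows that $\ell$ is a lower bound. The function $m$ is concave, varies by at most $V$, and satisfies $m\le\ell$ on $Z\setminus Z_{N+1}$.

By Grünbaum's theorem [19], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. With $\alpha=\delta/V$, it follows that $\operatorname{vol}Z_{N+1}<\alpha^k\operatorname{vol}Z$. Let $\zeta^*$ maximize $m$. The set $(1-\alpha)\zeta^*+\alpha Z$ then contains a point outside $Z_{N+1}$. At that point concavity gives $m\ge m(\zeta^*)-\alpha V$. Therefore $\max m\le\ell+\delta$.

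By the minimax theorem there are convex weights $\omega_i$ with $\max_\zeta\sum_i\omega_i\Phi(w_i,\zeta)=\max m$. They are determined by the points already computed. Convexity in $w$ shows that $\bar w=\sum_i\omega_iw_i$ has the required property. □

**Theorem 5.** *Let $z\in[-2,2]^p$ and $0<\delta\le1$. With $O(p\ln(2p/\delta))$ subproblems one obtains a number $\ell$ and a point $x\in X$ such that*

$$
\ell\le\varphi(z)\le U(x,z)\le\ell+\delta.
$$

*Proof.* Apply Lemma 4 to (9) with $W=X$ and $Z=Y\times Y$. Since $\|z\|\le2\sqrt p$ and $L\le1/2$, we may take $V=8+4\sqrt p$. □

## 3. Global Optimizing Algorithm

### 3.1. Branching Rule

We use Freudenthal's subdivision [20]. Let $s_k=4\cdot2^{-k}$. The *simplices of level $k$* are the cells cut from $[-2,2]^p$ by the hyperplanes

$$
z_i\in-2+s_k\mathbb Z,\qquad z_i-z_j\in s_k\mathbb Z.
$$

Their vertices lie on a cubic grid of spacing $s_k$. Each grid cube contains $p!$ of them, and each has diameter

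$$
\delta_k=\sqrt p\,s_k.
$$

Branching replaces a simplex of level $k$ by the $2^p$ simplices of level $k+1$ that it contains.

### 3.2. Lower Bound and Upper Bound

To bound a simplex $S$ of level $k$, apply Theorem 5 at each vertex $z$ with accuracy $\min(1,\delta_k^2/2)$. Denote the results by $\ell_k(z)$ and $x_k(z)$. They are stored, so a vertex is evaluated at most once at each level. Put

$$
\mathrm{LB}(S)=\max_{z\text{ a vertex of }S}\ell_k(z)-\tfrac12\delta_k^2.
$$

Let $w(S)$ be one of the points $x_k(z)$ at the vertices of $S$ with least objective value.

**Proposition 6.** *If $S$ has level $k$, then*

(i) *$\mathrm{LB}(S)\le h(x)$ for every $x\in X$ with $z(x)\in S$;*

(ii) *$h(w(S))\le\mathrm{LB}(S)+\delta_k^2$.*

*Proof.* Let $z$ be any vertex of $S$. If $z(x)\in S$, then (8) gives $\ell_k(z)\le U(x,z)\le h(x)+\delta_k^2/2$. This proves (i). For (ii), we have

$$
h(x_k(z))\le U(x_k(z),z)\le\ell_k(z)+\tfrac12\delta_k^2\le\mathrm{LB}(S)+\delta_k^2.\qquad\square
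$$

The incumbent is the best point $w(S)$ found so far. Its objective value is denoted by $\mathrm{UB}$.

### 3.3. Deleting Technique

A simplex that misses $B$ is discarded before it is bounded. A bounded simplex is discarded when $\mathrm{LB}(S)>\mathrm{UB}$. By Proposition 6(i), neither test removes a simplex containing $z(x^*)$, where $x^*$ is a global minimizer.

### 3.4. Branch and Bound Algorithm

Let $\varepsilon\ge0$ be the tolerance.

*Step 1 (Initialization).* Let $Q$ consist of the simplices of level $0$. Bound them and determine the incumbent.

*Step 2 (Termination).* Select $S\in Q$ with least $\mathrm{LB}(S)$. If $\mathrm{UB}-\mathrm{LB}(S)\le\varepsilon$, return the incumbent.

*Step 3 (Branching).* Remove $S$ from $Q$ and form its $2^p$ children.

*Step 4 (Bounding).* Bound the children that meet $B$, add them to $Q$, and update the incumbent.

*Step 5 (Deletion).* Remove from $Q$ all simplices whose lower bound exceeds $\mathrm{UB}$. Go to Step 2.

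## 4. Convergence of the Algorithm

**Theorem 7.** *Assume (A1) and (A2), and let $0<\varepsilon\le H$. The algorithm returns an $\varepsilon$-optimal point after at most $p!\,(CH/\varepsilon)^{p/2}$ iterations. It solves at most*

$$
(CH/\varepsilon)^{p/2}\ln(2H/\varepsilon)
$$

*subproblems (3), where $C$ is an absolute constant.*

*Proof.* By Section 3.3, $Q$ always contains a simplex containing $z(x^*)$. Hence a simplex $S$ of level $k$ selected in Step 2 satisfies

$$
\mathrm{LB}(S)\le v\le\mathrm{UB}\le h(w(S))\le\mathrm{LB}(S)+\delta_k^2. \tag{10}
$$

The returned point is therefore $\varepsilon$-optimal. Moreover, $S$ is subdivided only if $\delta_k^2>\varepsilon$. Every level that occurs thus has $\delta_k>\sqrt\varepsilon/2$.

A vertex evaluated at level $k$ has norm at most $2+\delta_k$. The cubes of side $s_k$ centered at these vertices have disjoint interiors, and they lie in the ball of radius $2+\frac32\delta_k$. The unit ball has volume at most $(2\pi e/p)^{p/2}$. The number of evaluated vertices at level $k$ is therefore at most

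$$
\Big(\sqrt{2\pi e}\,\Big(\frac2{\delta_k}+\frac32\Big)\Big)^p. \tag{11}
$$

There are $O(\ln 2p)$ levels with $\delta_k\ge1$, and for each of them (11) is at most $15^p$. For the other levels (11) is at most $(15/\delta_k)^p$, and these terms form a geometric progression. The total is at most $(C_1/\varepsilon)^{p/2}$ for an absolute constant $C_1$.

A grid point is the coordinatewise smallest vertex of at most $p!$ simplices of a given level. This bounds the number of iterations. Each evaluation has accuracy parameter at least $\varepsilon/8$, so it uses $O(p\ln(2p/\varepsilon))$ subproblems. Enlarging the constant absorbs the polynomial factors in $p$. □

The conclusion of [4, Theorem 9] now holds for all of (P), with a rate.

**Corollary 8.** *Assume (A1) and (A2), and suppose that the algorithm is run with $\varepsilon=0$ and does not stop. If $S^0\supset S^1\supset\cdots$ are generated simplices, with $S^k$ of level $k$, then*

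$$
h(w(S^k))-v\le16pH\,4^{-k}.
$$

*Every accumulation point of the points $w(S^k)$, or of the incumbents, is a global minimizer.*

*Proof.* Each $S^k$ has been subdivided, so it was selected and (10) applies. There are finitely many simplices at each level, so the levels of the selected simplices tend to infinity. Hence $\mathrm{UB}\to v$ by (10). The last assertion follows from continuity of $h$ and closedness of $X$. □

Under a growth condition, the number of simplices subdivided at each level stays bounded.

**Corollary 9.** *In addition to (A1) and (A2), suppose that $d(X)$ lies in the interior of $Y$ and that $\nabla_yF$ exists and is Lipschitz on $X\times Y$. Suppose also that $h(x)\ge v+\gamma\|x-x^*\|^2$ on $X$ for some $\gamma>0$ and $x^*\in X$. Then the number of iterations is $O(\ln(2H/\varepsilon))$, with a constant depending on the instance.*

*Proof.* Here $g(x)=\nabla_yG(x,d(x))$, so $z(\cdot)$ is Lipschitz. Let $K$ be a Lipschitz constant of $\nabla_yG$. For $z\in[-2,2]^p$ put $e=z-z(x)$. These vectors are bounded. Hence there is a fixed $s\in(0,1/(K+1)]$ such that $d(x)+se\in Y$ for all $x$ and $z$. Taking $\eta=d(x)+se$ in (7) gives

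$$
U(x,z)\ge h(x)+s\|e\|^2-\tfrac12(K+1)s^2\|e\|^2\ge v+\gamma\|x-x^*\|^2+\tfrac s2\|z-z(x)\|^2.
$$

It follows that $\varphi(z)\ge v+c\|z-z(x^*)\|^2$ for some $c>0$.

Each vertex $z$ of a selected simplex of level $k$ satisfies $\varphi(z)\le\mathrm{LB}(S)+\delta_k^2\le v+\delta_k^2$. It therefore lies within $\delta_k/\sqrt c$ of $z(x^*)$. The number of such simplices is bounded independently of $k$, and $O(\ln(2p/\varepsilon))$ levels occur. □

We next use homogeneity. Under (A3), a whole radial segment of parameters $z$ can be searched by one convex program.

**Theorem 10.** *Assume (A1)–(A3), and let $p\ge2$ and $0<\varepsilon\le H$. Without prior knowledge of $v$, an $\varepsilon$-optimal point can be found with at most*

$$
(CH/\varepsilon)^{(p-1)/2}\sqrt{1+v_+/\varepsilon}\,\ln(2H/\varepsilon)
$$

*subproblems (3), where $C$ is an absolute constant. For the LMP these are linear programs over $X$.*

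*Proof.* We have $G=F$ and $|F(x,y)|\le\|y\|$, so $|h|\le1$. For $t\in[-1,1]$ and $0<\delta\le1/2$, we construct a test with the following property:

$$
\text{if } v\le t-\delta,\ \text{the test produces } x\in X \text{ with } h(x)\le t+\delta. \tag{12}
$$

*The program for one segment.* Let $\theta$ be a unit vector, and let $0<a<b\le\min(2a,2)$. For $r\in[a,b]$ put

$$
\psi(r)=\frac{-t+t_+(r/a-1)^2}{r}.
$$

If $t\le0$, then $\psi(r)=|t|/r$. If $t>0$, then $\psi(r)=t(r/a^2-2/a)$. In both cases $\psi$ is convex. For $\eta,\xi\in Y/a$, define

$$
\Psi(x,r;\eta,\xi)=F(x,\eta)+(\xi-\theta)^Td(x)+r\Big(\theta^T\eta-\tfrac12\|\eta\|^2-\tfrac12\|\xi\|^2\Big)+\psi(r).
$$

This function is jointly convex in $(x,r)$ and concave in $(\eta,\xi)$. Its variation in $(\eta,\xi)$ is at most $4+6/a$. Minimizing it over $X\times[a,b]$ separates into an explicit problem in $r$ and one subproblem (3), because $F(x,\eta)=F(x,a\eta)/a$.

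By homogeneity and (9),

$$
\Psi(x,r;\eta,\xi)=\frac1r\Phi_{r\theta}(x;r\eta,r\xi)+\psi(r).
$$

The vectors $r\eta$ and $r\xi$ range over $(r/a)Y$, which contains $Y$ and lies in $\Gamma$. Put $J(x,r)=\max_{\eta,\xi}\Psi(x,r;\eta,\xi)$. Remark 3 gives

$$
h(x)-t\ \le\ rJ(x,r)\ \le\ h(x)-t+\tfrac12\|r\theta-z(x)\|^2+t_+(r/a-1)^2. \tag{13}
$$

*The test.* First apply Theorem 5 at $z=0$ with accuracy $\delta$. Then consider each $R\in\{1,\frac12,\frac14,\dots\}$ with $R>\sqrt\delta/2$. Divide $[R,2R]$ into

$$
m=\Big\lceil\sqrt{1+2t_+/\delta}\,\Big\rceil
$$

equal intervals. Choose a maximal $\rho$-separated subset $\Theta_R$ of the unit sphere, where $\rho=\sqrt\delta/(2R)<1$. For each of these intervals $[a,b]$ and each $\theta\in\Theta_R$, use Lemma 4 to minimize $J$ to accuracy $\delta/2$. Keep the best point $x$ obtained.

To prove (12), suppose that $v\le t-\delta$. Let $x^*$ be a global minimizer and put $r^*=\|z(x^*)\|\le2$. If $r^*\le\sqrt\delta$, then (8) gives $\varphi(0)\le v+\delta/2\le t$, and the first evaluation succeeds.

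Otherwise $r^*$ lies in one of the intervals $[a,b]\subseteq[R,2R]$. Some $\theta\in\Theta_R$ satisfies $\|r^*\theta-z(x^*)\|\le2R\rho=\sqrt\delta$. Also $t_+(r^*/a-1)^2\le t_+/m^2\le\delta/2$. Thus (13) gives $J(x^*,r^*)\le0$. The computed pair for this segment has $J(x,r)\le\delta/2$. Since $r\le2$, the left inequality of (13) gives $h(x)\le t+\delta$.

*Cost of the test.* The balls of radius $\rho/2$ about the points of $\Theta_R$ have disjoint interiors. They lie between the spheres of radii $1-\rho/2$ and $1+\rho/2$. Comparing volumes gives

$$
|\Theta_R|\le2p(3/\rho)^{p-1}=2p\big(6R/\sqrt\delta\big)^{p-1}.
$$

Since $p\ge2$, summing over $R$ gives at most $4pm(6/\sqrt\delta)^{p-1}$ segments. Since $a>\sqrt\delta/2$, each segment needs $O(p\ln(2/\delta))$ subproblems.

*Bisection.* Maintain a point $\bar x\in X$ and numbers $l,u$ with $l\le v\le h(\bar x)\le u$. Initially $l=-1$, $u=1$, and $\bar x$ is the solution of any subproblem. While $u-l>\varepsilon$, run the test with $t=(l+u)/2$ and $\delta=(u-l)/4$. If it produces $x$ with $h(x)\le t+\delta$, set $\bar x=x$ and $u=t+\delta$. Otherwise set $l=t-\delta$, which is valid by (12).

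Each test multiplies $u-l$ by $3/4$. Each has $\delta>\varepsilon/4$ and $t\le v+2\delta$, so that $m\le2\sqrt{5+2v_+/\delta}$. Summing the costs over this geometric sequence of values $\delta$ gives the stated bound. □

We now show that neither count can be improved by more than the logarithm. Consider deterministic algorithms that know the objective but access $X$ only through a *convex minimization oracle*. Given a closed convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the oracle returns some minimizer of $f$ over $X$, or reports that $f=+\infty$ on $X$. The argument is of the usual resisting-oracle type [17].

**Lemma 11.** *Let $P$ be a finite set with at least two points. Let $K_0$ be the convex hull of the midpoints of pairs of distinct points of $P$, and put $K_a=\operatorname{conv}(K_0\cup\{a\})$ for $a\in P$. Suppose that $h=\sigma$ on $P$ and $h\ge\sigma+2\varepsilon$ on $K_0$, where $\varepsilon>0$. An algorithm that finds an $\varepsilon$-optimal point on every $K_a$ needs at least $|P|-1$ oracle calls in the worst case.*

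*Proof.* A convex set $E$ disjoint from $K_0$ meets at most one $K_a$. Indeed, suppose that it contains $\alpha a+(1-\alpha)k$ and $\beta b+(1-\beta)k'$, where $a\ne b$ and $k,k'\in K_0$. Then $\alpha,\beta>0$. Their combination with weights $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$ puts equal weight on $a$ and $b$. It therefore lies in $K_0$, a contradiction.

Answer each query $f$ as for $K_0$. The answer is also correct for $K_a$ unless the convex set $\{f<\min_{K_0}f\}$ meets $K_a$. Each call thus excludes at most one instance. After at most $|P|-2$ calls, two instances remain. A point that is $\varepsilon$-optimal for both lies outside $K_0$ and belongs to both sets. This is impossible by the first paragraph. □

**Theorem 12.** *Let $p\ge2$, $\sigma\in[-1,1]$ and $0<\varepsilon\le1$. There is a family of instances of (LMP) with a common objective, positive second factors, $M=D=5$ and optimal value $\sigma$, on which every deterministic algorithm with a convex minimization oracle needs at least*

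$$
c_p\,\varepsilon^{-(p-1)/2}\sqrt{1+\sigma_+/\varepsilon}-1
$$

*calls in the worst case to find an $\varepsilon$-optimal point. Here $c_p>0$ depends only on $p$.*

*Proof.* For $(u,w)\in\mathbb R\times\mathbb R^p$, let

$$
h(u,w)=(u-w_1)(u+w_1)+\sum_{i=2}^p(-w_i)w_i=u^2-\|w\|^2.
$$

Let $\Theta$ be a maximal $\sqrt{8\varepsilon}$-separated set of unit vectors with positive coordinates. Its size is at least a positive constant, depending on $p$, times $\varepsilon^{-(p-1)/2}$. If $\sigma\le0$, put $\mathcal R=\{1\}$. If $\sigma>0$, let $\mathcal R$ consist of the numbers $1+j\sqrt{40\varepsilon/\sigma}$, $j=0,1,\dots$, that lie in $[1,2]$. Define

$$
P=\big\{\big(\sqrt{\sigma+r^2},\,r\theta\big):r\in\mathcal R,\ \theta\in\Theta\big\}.
$$

Then $h=\sigma$ on $P$, and $|P|\ge c_p\varepsilon^{-(p-1)/2}\sqrt{1+\sigma_+/\varepsilon}$. If $|P|=1$, the bound is trivial.

Take distinct points $a=(u,r\theta)$ and $b=(u',r'\theta')$ of $P$. For $\sigma>0$, the squared derivative of $\sqrt{\sigma+r^2}$ on $[1,2]$ is at most $4/(\sigma+4)\le1-\sigma/5$. For $\sigma\le0$, we have $r=r'$ and $u=u'$. In both cases

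$$
-h(a-b)=(r-r')^2-(u-u')^2+rr'\|\theta-\theta'\|^2\ge\frac{\sigma_+}5(r-r')^2+\|\theta-\theta'\|^2\ge8\varepsilon.
$$

Since $h$ is a quadratic form,

$$
h\Big(\frac{a+b}2\Big)=\sigma-\tfrac14h(a-b)\ge\sigma+2\varepsilon.
$$

If $\sigma>0$, the sets $\{u\ge0,\ h\ge\tau\}$ with $\tau>0$ are convex. If $\sigma\le0$, then $u$ is constant on $\operatorname{conv}P$, and $h$ is concave there. In either case $h\ge\sigma+2\varepsilon$ on $K_0$, and $\min_{K_a}h=\sigma$ for every $a$.

On $\operatorname{conv}P$ the second factors are positive, and both vectors of factors have norm at most $\sqrt5+2<5$. Lemma 11 completes the proof. □

For $\sigma=1$ the lower bound has order $\varepsilon^{-p/2}$, which matches (4). For every $\sigma\in[-1,1]$ it matches (5), up to the logarithm and a factor depending on $p$.

## 5. Examples

**Example 13.** We show that [4, Theorem 9] needs an additional hypothesis. Let $X=[0,1]$ and $p=2$, and let both products be $(x-2)(x+1)$. The second factors are positive. The minimum is $h(1/2)=-9/2$, whereas $h(0)=-4$.

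The initial simplex of [4] has vertices $(2,2)$, $(0,2)$ and $(2,0)$, so $y_1+y_2\ge2$ on it. In the dual program [4, (19)], the coefficient of $w$ in the objective is therefore at least $2$. Lowering $w$ to $0$ preserves feasibility, so every generated point is $w=0$. Every simplex containing $(2,2)$ has lower bound at most $-8$. For a tolerance below $4$, that algorithm is thus infinite, and its only accumulation point is not optimal.

The cause is the relaxation of $y=d(x)$ to $y\ge d(x)$, which is harmless when the first factors are nonnegative. Theorems 7 and 10 apply to this instance without change.

**Example 14.** Let $X\subset\mathbb R^{k+1}$ be a polytope with nonempty interior, and let

$$
h(x)=\sum_{j=1}^k x_j\,x_{k+1}^{\,j}.
$$

This is problem (P) with $p=1$ and $d(x)=x_{k+1}$. Theorem 7 solves it with $O(\sqrt{H/\varepsilon}\,\ln(2H/\varepsilon))$ linear programs.

In contrast, suppose that $h(x)+\chi(Tx)$ is convex on $X$, where $T$ is linear and $\chi$ is of class $C^2$. If $\operatorname{rank}T<k$, the kernel of $T$ contains a vector $\xi\ne0$ with $\xi_{k+1}=0$. The second derivative of the sum along $\xi$ is zero. Its positive semidefinite Hessian therefore annihilates $\xi$. The first derivative along $\xi$, namely $\sum_j\xi_jx_{k+1}^{\,j}$, must then be constant, which is impossible. Hence any such convexification needs at least $k$ linear forms.

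**Example 15.** The concavity condition in (A2) cannot be omitted. Choose $N\ge(8\varepsilon)^{-p}$ points $y^1,\dots,y^N$ of the unit ball with mutual distances at least $8\varepsilon$, where $\varepsilon<1/8$. On the standard simplex of $\mathbb R^N$, put

$$
d(x)=\sum_jx_jy^j,\qquad F(x,y)=\sum_jx_j\|y-y^j\|.
$$

This function is linear in $x$, and convex and $1$-Lipschitz in $y$.

Apply Lemma 11 with $P$ the set of coordinate unit vectors, on which $h=0$. On $K_0$ every $x_j$ is at most $1/2$. At most one $y^j$ is at distance less than $4\varepsilon$ from $d(x)$, so $h\ge2\varepsilon$ on $K_0$. Thus at least $(8\varepsilon)^{-p}-1$ oracle calls are needed.

## 6. Conclusion

Under (A1) and (A2), a change of branching variable gives duality bounds of second order in a space of dimension $p$. This extends the convergence theorem of Zhou and Cao from the LMP to convex–concave and smooth partly convex objectives, with the optimal oracle exponent $p/2$. Under homogeneity and for $p\ge2$, the dependence of the oracle complexity on the optimal value is determined up to a logarithm, and the exponent is $(p-1)/2$ when that value is nonpositive. We have not decided whether the logarithm is necessary, and we have not treated nonconvex constraints.
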